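# The Approximability Threshold of Reverse Causal Inference in Finite Latent-State Panel Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang et al. [2022] cast reverse causal inference as a search for the binary covariate path of length $T$ under which an outcome is most probable, and they give a greedy algorithm. We determine how far an efficient algorithm can improve on it when given a finite latent-state model of the panel. Suppose overlap is $\varepsilon<1/2$ and hidden confounding changes the assignment odds by a factor of at most $\Gamma>1$. Unless P = NP, the supremum of the $\lambda$ for which ratio $\lambda^T$ is achievable in polynomial time is

$$\rho=\max\Big\{\varepsilon+\frac{1-\varepsilon}{\Gamma},\ \frac{\varepsilon}{1-\varepsilon}\Big\},$$

while the greedy algorithm has base $\varepsilon$. Under the Exponential Time Hypothesis (ETH), we find the optimal order of the running-time exponent just below, at, and just above $\rho$. At $\rho$ it is quasi-polynomial. For causal patterns the threshold is $\varepsilon/(1-\varepsilon)$, even without confounding. Under ETH, these barriers appear when the number of latent states reaches $(\log T)^{1+o(1)}$.

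## 1 Introduction

A forward causal query evaluates a given covariate history, and a reverse query asks which history best explains an outcome [Gelman and Imbens, 2013]. Zhang et al. [2022] formalize the latter as maximizing $\mathbb P(Y_T=1\mid X_{1:T}=\omega)$ over paths $\omega$. Their meta algorithm fixes one covariate at a time using a replaceable `Switch-Condition`, and their guarantee depends on the smallest assignment probability $\varepsilon$. They leave the search for causal patterns, which fix only some covariates, to future work.

How much could a better switch, or an entirely different algorithm, achieve? We study this question with all statistical difficulty removed. The unobserved covariate has finitely many values, the model is known, and forward queries can be answered exactly in polynomial time.

**Contributions.** All results concern such models, with fixed overlap $\varepsilon<1/2$.

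1. For $\Gamma>1$, every base above $\rho$ is NP-hard to achieve, and a new `Switch-Condition` achieves every base below $\rho$ in polynomial time. Under ETH, our running times near $\rho$ have exponents of optimal order (Theorem 3.2).
2. For causal patterns the same holds with threshold $\varepsilon/(1-\varepsilon)$, for every $\Gamma\ge1$ (Theorem 3.3).
3. With $O(\log T/\log\log T)$ latent states, every base below $1$ is achievable in polynomial time. Under ETH, any superlogarithmic number of states restores the barriers (Theorem 3.4).

### 1.1 Related Work

**Conditional risk in hidden Markov models.** The closest result we know is by van der Maas and Junges [2025]. They prove that maximizing the conditional risk of a bounded-length trace is strongly NP-hard and APX-hard. Without a length bound, the largest likelihood ratio of two labelled Markov chains cannot be approximated by any algorithm [Chistikov et al., 2022]. Neither work gives an approximation threshold under overlap.

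**Hardness techniques.** Letting a hidden state select a random clause goes back to Papadimitriou and Tsitsiklis [1987] and is also used by van der Maas and Junges. Condon [1993] uses one-way verifiers, related to the fingerprints of Lipton [1990], to exclude constant-factor approximation of the max word problem. We borrow both devices. Our reduction makes the assignment mechanism amplify a violated clause at the largest admissible rate, while a sparsely encoded proof is verified during the same time steps.

**Lifting and rounding.** Kronecker powers are used by Blondel and Nesterov [2005] for the joint spectral radius, and replicated latent variables by Doucet et al. [2002] for marginal MAP estimation. Our unconfounded case is a finite-horizon form of the Blondel–Nesterov bound. With confounding the objective is a ratio, and the new step is the choice of weights. Our few-state algorithm uses geometric rounding as in Papadimitriou and Yannakakis [2000]. For words of unbounded length, Daviaud et al. [2017] give a related tropical approximation in exponential space.

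## 2 Preliminaries and Setup

### 2.1 Background and Notations

We describe one unit of the panel. A *model* has horizon $T\ge2$ and an unobserved covariate $Z_t\in[w]$, with $w\ge2$:

$$Z_0\sim\pi,\quad X_t\sim p_t(\cdot\mid Z_{t-1}),\quad Z_t\sim K_t(\cdot\mid Z_{t-1},X_t),\quad Y_T\sim\mathrm{Ber}(y(Z_T)),$$

where $X_t\in\{0,1\}$. The rational tables $\pi,p_t,K_t,y$ are the input, and $N\ge\max\{w,T\}$ is their bit length. Logarithms are to base 2.

Write $P(\omega)=\mathbb P(X_{1:T}=\omega)$ and $Q(\omega)=\mathbb P(X_{1:T}=\omega,Y_T=1)$. With $A_t(a)[z,z']=p_t(a\mid z)K_t(z'\mid z,a)$,

$$P(\omega)=\pi^\top A_1(\omega_1)\cdots A_T(\omega_T)\mathbf 1,\qquad Q(\omega)=\pi^\top A_1(\omega_1)\cdots A_T(\omega_T)y. \tag{1}$$

The observed propensity is $e_t(a\mid x)=\mathbb P(X_t=a\mid X_{1:t-1}=x)$. Fix a rational $\varepsilon\in(0,1/2)$, and fix $\Gamma\ge1$, rational or infinite. Constants may depend on both. Let $u(p)=\Gamma p/(1-p+\Gamma p)$, with $u\equiv1$ if $\Gamma=\infty$.

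**Assumption 2.1.** *For every $t$, history $x\in\{0,1\}^{t-1}$ and $a\in\{0,1\}$:*

1. ***Overlap:*** $e_t(a\mid x)\ge\varepsilon$.
2. ***Bounded confounding:*** *$e_t(a\mid x)\le u(p_t(a\mid z))$ whenever $\mathbb P(Z_{t-1}=z\mid X_{1:t-1}=x)>0$.*

**Remark.** The second condition says that the latent and observed odds differ by a factor of at most $\Gamma$. It is the marginal sensitivity model of Tan [2006], imposed at each step. The case $\Gamma=1$ is unconfounded, and $\Gamma=\infty$ leaves only overlap.

We put

$$\beta=\min\{u(\varepsilon),1-\varepsilon\},\qquad \rho=\varepsilon/\beta,\qquad \rho_\infty=\varepsilon/(1-\varepsilon).$$

This $\rho$ is the one in the abstract. Always $\rho>\varepsilon$, and $\rho<1$ exactly when $\Gamma>1$.

### 2.2 Paths and Patterns

**Problem 2.2.** The *path problem* is to maximize $f(\omega)=Q(\omega)/P(\omega)$ over $\omega\in\{0,1\}^T$. The *pattern problem* is to maximize

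$$g(\Omega)=\mathbb P(Y_T=1\mid X_t=1\text{ for all }t\in\Omega)$$

over $\Omega\subseteq[T]$. An algorithm has *ratio* $\alpha$ if, on every model satisfying Assumption 2.1, its output has value at least $\alpha\cdot\mathrm{OPT}$.

Identify $\Omega$ with its indicator word. Then $g$ is also a ratio of the form (1), with $A_t(0)$ replaced by $A_t(0)+A_t(1)$. Both objectives can therefore be evaluated in polynomial time.

**Remark.** Zhang et al. call a complete path causal if flipping its last bit strictly lowers $f$. Our algorithms compete with all paths and, like theirs, do not enforce strictness. The optimal paths planted in our reductions are strictly causal.

Any pattern can be made causal without loss, by deleting elements as long as $g$ does not decrease. Afterwards, switching any remaining covariate from 1 to 0 strictly lowers the outcome probability, because $g(\Omega\setminus\{t\})<g(\Omega)$ is an average of the two cases. This is the probabilistic reading of their Definition 3.3.

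## 3 The Approximability of Reverse Causal Inference

### 3.1 The Greedy Baseline

The greedy algorithm appends the bit with the larger conditional outcome probability. That probability never decreases. After one step it is at least $\mathbb P(Y_T=1\mid X_1=\omega_1^*)\ge\varepsilon^{T-1}f(\omega^*)$, where $\omega^*$ is optimal. This elementary bound is sharp.

**Example 3.1.** Let the $X_t$ be independent $\mathrm{Ber}(\varepsilon)$ variables. Let $f=1$ on the all-ones path, let $f$ slightly exceed $\varepsilon^{T-1}$ on all paths starting with 0, and let $f=0$ elsewhere. Three latent states suffice, and the greedy algorithm starts with 0.

So the base to beat is $\varepsilon$. In particular, the bound $\rho_\infty^{1+T^2/2}$ in Theorem 3.6 of Zhang et al., described there as attained in the worst case, is not attained for large $T$.

### 3.2 Main Results

We use ETH in the form given by the sparsification lemma [Impagliazzo et al., 2001]: there is $\eta>0$ such that 3-SAT with $m$ clauses cannot be decided in time $O(2^{\eta m})$. Algorithms are deterministic unless stated otherwise.

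**Theorem 3.2** (Threshold for paths). *Let $\Gamma>1$. There are $c,\delta_0>0$ such that the following holds for the path problem, for every fixed $\delta\in(0,\delta_0)$. Constants in the exponents do not depend on $\delta$.*

| Ratio | Achievable in time | Under ETH, not achievable in time |
|---|---|---|
| $(\rho-\delta)^T$ | $N^{O(\log(1/\delta))}$ | $O(N^{c\log(1/\delta)})$ |
| $\rho^T$ | $N^{O(\log N)}$ | $O(N^{c\log N})$ |
| $(\rho+\delta)^T$ | $2^{O(\delta T)}N^{O(\log(1/\delta))}$ | $2^{c\delta T}\,\mathrm{poly}(N)$ |

*Ratio $(\rho+\delta)^T$ is NP-hard to achieve, and so is ratio $\rho^{T-T^\gamma}$ for every fixed $\gamma\in(0,1)$.*

The lower bounds hold even when some path is promised to make the outcome certain. They also cover estimator-based switches such as synthetic control. Panel data can be simulated from the model, so a randomized polynomial-time procedure reaching $(\rho+\delta)^T$ with probability $2/3$ would give $\mathrm{NP}\subseteq\mathrm{BPP}$.

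**Theorem 3.3** (Threshold for patterns). *For every $\Gamma\ge1$, including $\Gamma=1$, the conclusions of Theorem 3.2 hold for the pattern problem with $\rho_\infty$ in place of $\rho$.*

For example, take $\varepsilon=0.1$ and $\Gamma=2$. The greedy base is $0.1$, the path threshold is $0.55$, and the pattern threshold is $1/9$. Patterns are harder because the covariates they leave free can act as confounders.

**Theorem 3.4** (Number of latent states). *Fix $\delta\in(0,1)$.*

*(a) For every $\Gamma$, both problems admit ratio $2^{-\delta T}$ in time $(w\log T)^{O_\delta(w)}\mathrm{poly}(N)$. This is polynomial when $w=O(\log T/\log\log T)$.*

*(b) Assume ETH, and let $w_0(T)/\log T\to\infty$. On models with $w\le w_0(T)$, no polynomial-time algorithm has ratio $(\rho+\delta)^T$ for paths when $\Gamma>1$, or ratio $(\rho_\infty+\delta)^T$ for patterns when $\Gamma\ge1$.*

Section 4 proves the upper bounds of Theorems 3.2 and 3.3. The remaining proofs are in the Appendix.

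## 4 Reaching the Threshold via Matched Replicates

### 4.1 The Switch-Condition

Define constants $\theta$ and $\kappa$ as follows.

- If $\beta=1-\varepsilon$, set $\theta=0$ and $\kappa=\rho$.
- Otherwise set $\theta=1/(1-\varepsilon+\Gamma\varepsilon)$, $\psi(p)=u(p)p^{-\theta}$ and $\kappa=\psi(1/2)/\psi(\varepsilon)$.

In the second case,

$$\frac{d\ln\psi}{d\ln p}=\frac1{1+(\Gamma-1)p}-\theta. \tag{2}$$

For $\Gamma>1$, the function $\psi$ therefore increases up to $\varepsilon$ and strictly decreases afterwards. For $\Gamma=1$ it is constant. So $\kappa<1$ whenever $\Gamma>1$, and $\kappa=1$ when $\Gamma=1$.

Take an integer $k\ge1$ such that $\theta k$ is an integer. Let $W(z\mid\omega)=\pi(z_0)\prod_tK_t(z_t\mid z_{t-1},\omega_t)$ be the law of the latent trajectory when the covariates are set to $\omega$. Define

$$G(\omega)=\mathbb E_{z\sim W(\cdot\mid\omega)}\prod_t p_t(\omega_t\mid z_{t-1})^{-\theta k},\qquad \nu(\omega)=P(\omega)^kG(\omega),$$

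with $G\equiv1$ if $\theta=0$. The score of a partial path $x$ is

$$S(x)=\frac{\sum_{\omega\text{ extending }x}\nu(\omega)f(\omega)^k}{\sum_{\omega\text{ extending }x}\nu(\omega)}.$$

**Algorithm 1.** Start from the empty path $x$. For $T$ steps, append 1 if $S(x1)\ge S(x0)$, and append 0 otherwise.

When $\theta=0$, the score is the probability that $k$ independent units all show the outcome, given that they share one complete path beginning with $x$. Taking also $k=1$ recovers the original greedy rule. The factor $G$ is an inverse-propensity weight that exploits the bound on confounding.

### 4.2 Guarantee

**Theorem 4.1.** *Under Assumption 2.1, Algorithm 1 runs in time $w^{O(k)}\mathrm{poly}(N)$ and has ratio $\rho^T(1+\kappa^k)^{-T/k}$. A variant for patterns has the same running time and ratio $\rho_\infty^T(1+\rho_\infty^k)^{-T/k}$.*

For $\Gamma=1$ the path ratio is $2^{-T/k}$, so every base below 1 is achievable in polynomial time.

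*Proof.* The score $S(x)$ is an average of $S(x0)$ and $S(x1)$, so it never decreases. The output $\widehat\omega$ therefore satisfies

$$f(\widehat\omega)^k\ge S(\emptyset)\ge \mathrm{OPT}^k\,\frac{\min_\omega\nu(\omega)}{\sum_\omega\nu(\omega)}. \tag{3}$$

The ratio follows once we show

$$\min_\omega\nu(\omega)\ge\varepsilon^{(1-\theta)kT},\qquad \sum_\omega\nu(\omega)\le\big(\beta^k\varepsilon^{-\theta k}(1+\kappa^k)\big)^T. \tag{4}$$

*Case $\theta=0$.* Overlap gives $P\ge\varepsilon^T$. By convexity, $\sum_ae_t(a\mid x)^k\le(1-\varepsilon)^k+\varepsilon^k=\beta^k(1+\kappa^k)$. Summing out $\omega_T,\dots,\omega_1$ in turn gives (4).

*Case $\theta>0$.* Here $\Gamma$ is finite, so Assumption 2.1 makes both latent propensities positive at every reachable state. By induction on $t$, every prefix of a pair $(\omega,z)$ with $W(z\mid\omega)>0$ has positive probability. Hence $G$ is well defined, and the assumption applies along all such pairs.

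We have $P(\omega)=\mathbb E_W\prod_tp_t(\omega_t\mid z_{t-1})$, so Jensen's inequality gives $G\ge P^{-\theta k}$. As $\theta\le1$, the first bound in (4) follows. For the second, expand

$$\sum_\omega\nu(\omega)=\sum_{\omega,z:\,W(z\mid\omega)>0}\pi(z_0)\prod_t\frac{e_t(\omega_t\mid\omega_{1:t-1})^k}{p_t(\omega_t\mid z_{t-1})^{\theta k}}\,K_t(z_t\mid z_{t-1},\omega_t).$$

Sum out $(\omega_t,z_t)$ for $t=T,\dots,1$. By bounded confounding, each step contributes a factor of at most

$$\psi(p_t(0\mid z_{t-1}))^k+\psi(p_t(1\mid z_{t-1}))^k\le\psi(\varepsilon)^k+\psi(1/2)^k.$$

This inequality uses (2) and the fact that one of the two propensities is at least $1/2$. Since $\psi(\varepsilon)=\beta\varepsilon^{-\theta}$, we obtain (4).

*Running time.* Let $B_t(a)[z,z']=p_t(a\mid z)^{-\theta k}K_t(z'\mid z,a)$, reading the first factor as 1 when $p_t(a\mid z)=0$. Put $M_t(a)=A_t(a)^{\otimes k}\otimes B_t(a)$. Then

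$$\nu(\omega)f(\omega)^k=(\pi^{\otimes(k+1)})^\top M_1(\omega_1)\cdots M_T(\omega_T)\,(y^{\otimes k}\otimes\mathbf 1),$$

and replacing $y$ by $\mathbf 1$ gives $\nu(\omega)$. To sum over an undecided bit, use $M_t(0)+M_t(1)$. Each score thus takes $O(T)$ matrix–vector products in dimension $w^{k+1}$, on rationals of length $\mathrm{poly}(N,k)$.

*Patterns.* Use the weight $\nu(\Omega)=\big(\varepsilon^{T-|\Omega|}\,\mathbb P(X_\Omega=\mathbf 1)\big)^k$, and replace $f$ by $g$. The scores are computed from the $k$-th Kronecker powers of $A_t(1)$ and $\varepsilon(A_t(0)+A_t(1))$. Overlap gives $\varepsilon^{|\Omega|}\le\mathbb P(X_\Omega=\mathbf 1)\le(1-\varepsilon)^{|\Omega|}$. Hence $\min\nu\ge\varepsilon^{kT}$ and $\sum\nu\le((1-\varepsilon)^k+\varepsilon^k)^T$, and (3) applies. □

*Proof of the upper bounds in Theorems 3.2 and 3.3.* For patterns, read $\rho=\kappa=\rho_\infty$. Try all choices for the first $t_0$ positions, run the algorithm on each conditioned model, and keep the best result.

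Conditioning on a partial path preserves Assumption 2.1. Conditioning on a partial pattern preserves overlap, which is all that the pattern variant uses. In time $2^{t_0}w^{O(k)}\mathrm{poly}(N)$ we therefore get ratio at least $\rho^{T-t_0}e^{-T\kappa^k}$. Take the least admissible $k$ meeting the condition stated below.

- With $t_0=0$ and $\kappa^k\le\delta$, the ratio is at least $(\rho-\delta)^T$, and $k=O(\log(1/\delta))$.
- With $t_0=1$ and $\kappa^k\le\ln(1/\rho)/T$, the ratio is at least $\rho^T$, and $k=O(\log T)$.
- With $t_0=\lceil\delta T(1+1/\rho)/\ln(1/\rho)\rceil$ and $\kappa^k\le\delta$, the ratio is at least $\rho^Te^{\delta T/\rho}\ge(\rho+\delta)^T$. If $t_0\ge T$, use exhaustive search. □

## 5 Concluding Remarks

For explicit finite-state models, the one-pass design of Zhang et al. loses nothing in the exponential rate unless P = NP. With a suitable switch, it approaches the best base available to any polynomial-time algorithm.

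Our algorithms need the model, including its latent tables. They optimize the conditional probability chosen by Zhang et al., which under confounding differs from the interventional probability. Theorem 3.4 leaves open a factor $\log\log T$ in the critical number of states.

## References

V. D. Blondel and Y. Nesterov. Computationally efficient approximations of the joint spectral radius. *SIAM J. Matrix Anal. Appl.*, 27(1):256–272, 2005.

D. Chistikov, S. Kiefer, A. S. Murawski, and D. Purser. The big-O problem. *Logical Methods in Computer Science*, 18(1), 2022.

A. Condon. The complexity of the max word problem and the power of one-way interactive proof systems. *Computational Complexity*, 3:292–305, 1993.

L. Daviaud, P. Guillon, and G. Merlet. Comparison of max-plus automata and joint spectral radius of tropical matrices. *MFCS*, 2017.

A. Doucet, S. J. Godsill, and C. P. Robert. Marginal maximum a posteriori estimation using Markov chain Monte Carlo. *Statistics and Computing*, 12:77–84, 2002.

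A. Gelman and G. Imbens. Why ask why? Forward causal inference and reverse causal questions. NBER Working Paper 19614, 2013.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4):512–530, 2001.

R. J. Lipton. Efficient checking of computations. *STACS*, 1990.

C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Math. Oper. Res.*, 12(3):441–450, 1987.

C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.

Z. Tan. A distributional approach for causal inference using propensity scores. *J. Amer. Statist. Assoc.*, 101:1619–1637, 2006.

L. van der Maas and S. Junges. Learning verified monitors for hidden Markov models. arXiv:2504.05963, 2025.

J. Zhang, Y. Park, D. C. Maddix, D. Roth, and Y. Wang. Towards reverse causal inference on panel data: Precise formulation and challenges. *NeurIPS Workshop on a Causal View on Dynamical Systems*, 2022.

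## A Deferred Proofs

Throughout, $c_0=\lceil\log(1/\varepsilon)\rceil$.

### A.1 The Reduction

Let $\varphi$ have $m$ clauses of three literals each, on $n\le3m$ variables. Take integers $b,s\ge1$ and $R\ge0$, and put $d=\lceil3m/b\rceil$ and $h=Rd$.

The reduction gains a factor $\rho$ at each time step of its final phase where the path has a one, and it pays a constant factor for each zero. We therefore need a verifier whose proofs have few zeros.

**Lemma A.1** (Sparse verifier). *For $H\ge h2^b$, there is a randomized automaton $V$ with time-dependent transitions, reading words in $\{0,1\}^H$, such that:*

1. *$V$ accepts only words with exactly $h$ zeros.*
2. *If $\varphi$ is satisfiable, some word is accepted with probability 1.*
3. *Otherwise, every word is accepted with probability at most $2^{-sR}$.*

*It has $O(m^24^s)$ states, or two states if $R=0$, and can be built in time $\mathrm{poly}(m,2^s,H)$.*

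*Proof.* A certificate $\sigma\in\{0,1\}^{3m}$ assigns a value to each occurrence of a variable. List the pairs $(i_1,i_1'),(i_2,i_2'),\dots$ of successive occurrences of the same variable. There are at most $3m$ pairs. Choose a prime $q\in(3m2^s,6m2^s]$, and over $\mathbb F_q$ set

$$F_\sigma(\alpha)=\sum_j(\sigma_{i_j}-\sigma_{i_j'})\,\alpha^j .$$

This polynomial is zero exactly when $\sigma$ is consistent. Otherwise it vanishes at a uniform $\alpha$ with probability at most $3m/q<2^{-s}$.

Pad $\sigma$ and split it into $d$ chunks of $b$ bits. Encode each chunk as a block of length $2^b$ with a single zero, whose position gives the chunk. A *round* consists of these $d$ blocks. The automaton expects $R$ rounds followed by ones, and rejects all other words.

In each round it draws a fresh $\alpha$. On reading a zero, it learns the chunk from the current time. It then updates the running value of $F_\sigma(\alpha)$, which is linear in $\sigma$, and checks the clauses in order. It rejects if some clause has no true literal, or if the round ends with $F_\sigma(\alpha)\ne0$.

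Besides a rejecting state, it stores only $\alpha$, the running value, and two flags. These record whether the current clause is already satisfied and whether the current block has had its zero.

A satisfying assignment passes every round. If $\varphi$ is unsatisfiable, any certificate passing the clause checks is inconsistent. The rounds then pass independently, each with probability at most $2^{-s}$. For $R=0$, the automaton only checks that the word is all ones. □

**Lemma A.2** (Gap). *Let $T\ge8m+h2^b$. In time $\mathrm{poly}(m,2^s,T)$ one can build a model of horizon $T$ satisfying Assumption 2.1, and a number $\tau>0$, with the following properties. The model has $O(m)$ states in addition to those of $V$. If $\varphi$ is satisfiable, then $\mathrm{OPT}\ge\tau$. Otherwise $\mathrm{OPT}\le\tau\Delta$, where*

$$\Delta=\rho^T\,2^{c_0(11m+2h)-sR}. \tag{5}$$

*This holds for paths with $\tau=1$. It holds for patterns with $\Gamma=1$ and with $\rho_\infty$ in place of $\rho$.*

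*Proof for paths.* The initial latent state is a uniformly random clause. The first $n$ covariates are fair bits, read as an assignment, and the latent state records whether they satisfy its clause. The remaining $H=T-n$ covariates are generated as follows.

- If the clause is satisfied, they are independent $\mathrm{Ber}(\varepsilon)$ variables. The latent state runs $V$ on them, and $Y_T=1$ exactly when $V$ accepts.
- If it is violated, they are independent $\mathrm{Ber}(\beta)$ variables, and $Y_T=0$.

In this final phase, all latent and observed probabilities of a one lie in $[\varepsilon,\beta]\subseteq[\varepsilon,1-\varepsilon]$. The odds of $\beta$ are at most $\Gamma$ times those of $\varepsilon$, so Assumption 2.1 holds.

A satisfying assignment followed by a surely accepted word has $f=1$. Flipping its last bit changes the number of zeros and gives $f=0$, so this path is strictly causal.

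Suppose $\varphi$ is unsatisfiable and $f(\omega)>0$. Then the last $H$ bits contain $h$ zeros, and the first $n$ bits violate some clause. Therefore

$$Q(\omega)\le2^{-n}2^{-sR}\varepsilon^{H-h}(1-\varepsilon)^h,\qquad P(\omega)\ge2^{-n}m^{-1}\beta^{H-h}(1-\beta)^h.$$

Using $\rho\ge\varepsilon$, $1-\beta\ge\varepsilon$ and $m\le\varepsilon^{-m}$, we get

$$f(\omega)\le\rho^T2^{-sR}\varepsilon^{-(m+n+2h)}\le\Delta .$$

*Proof for patterns.* Put $\ell=\lceil\log(m+1)\rceil\le m$ and $H=T-\ell-2n$. The covariates come in three groups.

1. The first $\ell$ are fair bits forming a *selector*. Each nonzero selector names a clause, and every clause is named.
2. The next $2n$ are fair bits labelled by the literals, with opposite literals adjacent. A literal is *marked* if its bit is 1.
3. The last $H$ are independent $\mathrm{Ber}(1-\varepsilon)$ variables if the selector names a clause with no marked literal. Otherwise they are independent $\mathrm{Ber}(\varepsilon)$ variables.

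Set $Y_T=1$ exactly when the selector is zero, no variable has both literals marked, and $V$ accepts the last group. This needs $O(m)$ states besides those of $V$. Every latent propensity is determined by the observed history, so Assumption 2.1 holds with $\Gamma=1$.

If $\varphi$ is satisfiable, let $\Omega$ consist of the true literals of a satisfying assignment and the ones of a surely accepted word. Once those literals are marked, the last group is independent $\mathrm{Ber}(\varepsilon)$ whatever the earlier bits are. The outcome occurs if all bits outside $\Omega$ are zero. Hence

$$g(\Omega)\ge\tau:=2^{-\ell-n}(1-\varepsilon)^h.$$

Suppose $\varphi$ is unsatisfiable. Any path with $Q>0$ has the form $(0^\ell,x,v)$, where $x$ marks no two opposite literals and $v$ has $h$ zeros. Some clause then has no marked literal. Let $j(x)$ be a selector naming such a clause. Comparing the laws of the last group gives

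$$Q(0^\ell,x,v)\le2^{-sR}\rho_\infty^{H-2h}\,P(j(x),x,v).$$

A pattern that meets the selector has $g=0$. For any other pattern $\Omega$, the map $(0^\ell,x,v)\mapsto(j(x),x,v)$ is injective and preserves the event $X_\Omega=\mathbf 1$. Summing over that event gives $g(\Omega)\le2^{-sR}\rho_\infty^{H-2h}$.

Finally, $\rho_\infty\ge\varepsilon$, $2\le1/\varepsilon$ and $\rho_\infty^2(1-\varepsilon)\ge\varepsilon^2$, so

$$g(\Omega)/\tau\le\rho_\infty^T2^{-sR}\varepsilon^{-(2\ell+3n+2h)}\le\Delta.\qquad\square$$

### A.2 Proof of the Lower Bounds in Theorems 3.2–3.4

For patterns, read $\rho_\infty$ for $\rho$. An algorithm with ratio greater than $\Delta$ decides $\varphi$, because its output has value above $\tau\Delta$ exactly when $\varphi$ is satisfiable.

**Above the threshold.** Take $R=0$ and $b=s=1$. Then $w=O(m)$, $N=\mathrm{poly}(m,T)$ and $\Delta=\rho^T2^{11c_0m}$.

For $\delta\le1$ we have $(\rho+\delta)^T\ge\rho^T2^{\delta T}$, which exceeds $\Delta$ whenever $T\ge12c_0m/\delta$. Taking the least such $T$ proves NP-hardness. Moreover, running time $2^{c\delta T}\mathrm{poly}(N)$ would decide $\varphi$ in time $2^{12cc_0m}\mathrm{poly}(m)$. For small $c$ this contradicts ETH.

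For ratio $\rho^{T-T^\gamma}$, take $T\ge8m$ polynomial in $m$ with $T^\gamma\log(1/\rho)>11c_0m$.

For Theorem 3.4(b), take $T=2^{\lceil\eta'm\rceil}$ with a constant $\eta'>0$. For large $m$, both $w\le w_0(T)$ and $T\ge12c_0m/\delta$ hold. A polynomial-time algorithm would decide $\varphi$ in time $2^{O(\eta'm)}\mathrm{poly}(m)$. For small $\eta'$ this contradicts ETH.

**At and below the threshold.** Given $b$, take

$$s=(2c_0+2)d,\qquad R=4c_0b,\qquad T=h2^{b+1}.$$

Then $h=Rd\ge12c_0m$, so Lemma A.2 applies. The exponent of 2 in (5) is

$$11c_0m-2h<-h=-2^{-b-1}T.$$

Since $2^{-x}\le1-x/2$ on $[0,1]$, we get

$$\Delta<(\rho-\rho2^{-b-2})^T .$$

The input length, the construction time and the time to evaluate a solution are all $2^{O(m/b+b+\log m)}$, with a constant independent of $b$.

For ratio $\rho^T$, choose $b=\lceil\sqrt m\rceil$, so that $\log N=O(\sqrt m)$. Running time $O(N^{c\log N})$ would decide $\varphi$ in time $2^{O(cm+\sqrt m)}$. For small $c$ this contradicts ETH.

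For ratio $(\rho-\delta)^T$, choose $b=\lfloor\log(\rho/\delta)\rfloor-2$, so that $\Delta<(\rho-\delta)^T$. If $\delta_0$ is small, then $b\ge\frac12\log(1/\delta)\ge1$. Running time $O(N^{c\log(1/\delta)})$ would decide $\varphi$ in time $2^{O(cm+m/b)}\mathrm{poly}(m)$, where the constant in the exponent does not depend on $\delta$. For small $c$ and $\delta_0$ this contradicts ETH. □

### A.3 Proof of Theorem 3.4(a)

We use only that the objective has the form (1), with substochastic matrices and $P\ge\varepsilon^T$. This covers both problems. We may assume that $\mathrm{OPT}>0$ and that $\delta$ is rational. We obtain ratio $2^{-(c_0+3)\delta T}$, and rescaling $\delta$ then proves the claim.

**Step 1: min-plus costs.** Let $L=\lceil(1+\log w)/\delta\rceil$. If $T<2L$, search exhaustively. Otherwise split $[T]$ into $r=\lfloor T/L\rfloor$ consecutive blocks with lengths in $[L,2L)$.

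Multiply the matrices within each block. Absorb $\pi$ into the first block, and absorb $\mathbf 1$ (for $P$) or $y$ (for $Q$) into the last. The two outer boundaries then have one state each. Replace each entry $\alpha$ by the nonnegative cost $\lceil-\log\alpha\rceil$, which is infinite for $\alpha=0$.

For a word $x$ on an interval of blocks, let $C^P(x)$ and $C^Q(x)$ be the min-plus products of these cost matrices. For a complete word they are scalars. The number $P(\omega)$ is a sum of at most $w^r$ products of $r$ entries, so

$$2^{-C^P(\omega)}\le P(\omega)\le(2w)^r2^{-C^P(\omega)}\le2^{\delta T-C^P(\omega)}.$$

The same holds for $Q$. Thus $C^P(\omega)\le U:=(c_0+1)T$, and whenever $Q(\omega)>0$,

$$\Big|\log\frac{Q(\omega)}{P(\omega)}-\big(C^P(\omega)-C^Q(\omega)\big)\Big|\le\delta T. \tag{6}$$

**Step 2: templates.** Put $J=\lceil\log r\rceil$ and $\xi=\delta/J$. Let $\mathcal G$ consist of 0 and the powers $(1+\xi)^i\le U$ with $i\ge0$, so that $|\mathcal G|=O_\delta(\log^2T)$. Let $[v]$ be the largest element of $\mathcal G$ not exceeding $\max\{v,0\}$. For every integer $v\le U$, we have $[v]\ge v/(1+\xi)$.

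A *template* is a matrix of the form $D[z,z']=[a'_{z'}-a_z]$ with real vectors $a,a'$. It is determined by the signs of the $M\le w^2|\mathcal G|$ affine functions $a'_{z'}-a_z-v$, $v\in\mathcal G$, in at most $2w$ variables.

In dimension $j$, the maximum number $F(M,j)$ of sign vectors of $M$ affine functions satisfies $F(M,j)\le F(M-1,j)+2F(M-1,j-1)$. Indeed, a new hyperplane cuts each face it splits into three. Induction gives $F(M,j)\le(2M+1)^j$.

There are therefore $(w\log T)^{O_\delta(w)}$ templates. They can be listed in time of the same form, by adding one function at a time and testing each sign by linear programming.

**Step 3: the algorithm.** For each block, list all its words, of which there are at most $2^{2L}=w^{O(1/\delta)}$. Then perform $J$ rounds of merging adjacent intervals in pairs. An unpaired interval keeps its list.

The candidates for a merged interval are the concatenations of words from its two lists. For each template $D$ and each pair $(z,z')$ of endpoint states, consider the candidates with $C^P(x)\ge D$ entrywise. If there are any, keep one that minimizes $C^Q(x)[z,z']$.

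Output the best word in the final list. Every list has size $(w\log T)^{O_\delta(w)}$, which gives the running time.

**Step 4: correctness.** Let $\omega^*$ be optimal. We show that after round $i$ there is a word $\omega^{(i)}$, whose pieces all belong to the current lists, with

$$C^Q(\omega^{(i)})\le C^Q(\omega^*),\qquad C^P(\omega^{(i)})\ge(1+\xi)^{-i}C^P(\omega^*). \tag{7}$$

Start with $\omega^{(0)}=\omega^*$, and suppose $\omega=\omega^{(i-1)}$ is given. For a block boundary $j$ and a state $z$, let $\phi_j(z)$ be the least $P$-cost of reaching $z$ at $j$ along $\omega$, truncated at $U$. Then $\phi_0=0$ and $\phi_r=C^P(\omega)$.

Consider an interval $I$ of round $i$, running from boundary $j$ to boundary $j'$. The triangle inequality survives truncation, and costs are nonnegative. Hence

$$C^P(\omega_I)[z,z']\ge D_I[z,z']:=[\phi_{j'}(z')-\phi_j(z)].$$

Fix a sequence of boundary states attaining $C^Q(\omega)$. On each merged interval, $\omega_I$ is a candidate that dominates the template $D_I$. Replace it by the word kept for $D_I$ and the fixed endpoint states, and call the result $\omega^{(i)}$. The $Q$-cost of the fixed sequence does not increase.

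Every piece of $\omega^{(i)}$ dominates its template. So along any sequence $(z_j)$ of boundary states, the $P$-cost of $\omega^{(i)}$ is at least

$$\sum_I\frac{\phi_{j'}(z_{j'})-\phi_j(z_j)}{1+\xi}=\frac{C^P(\omega)}{1+\xi}.$$

This proves (7).

Finally, $(1+\xi)^{-J}\ge1-\delta$, so $C^P(\omega^{(J)})\ge C^P(\omega^*)-\delta U$. By (6), the value of $\omega^{(J)}$ is at least

$$2^{-2\delta T-\delta U}\,\mathrm{OPT}=2^{-(c_0+3)\delta T}\,\mathrm{OPT}.\qquad\square$$
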